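# Optimal reductions for learning parities with Santha–Vazirani and other dependent noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning parities with noise (LPN) underlies many computational lower bounds in machine learning, and it assumes that labels are corrupted independently. Golowich, Moitra and Rohatgi asked whether LPN with noise from a $\delta$-Santha–Vazirani source can be proved as hard as LPN with independent noise of rate $1/2-\delta$. They also asked whether long, succinctly described batches of dependent noise can be handled. For general sources with constant $\delta$, earlier reductions stop at batches of logarithmic size.

We show that the proposed comparison is true for linear tests, with the same exponent, but that it has no black-box proof unless LPN is easy. Long batches can instead be handled by starting from low-noise LPN. Under that assumption, in dimension $n$ and with batch size $k$, *every* efficiently samplable noise distribution without a nearly constant parity is hard with $n^{2-\zeta}/k^2$ batches, for any fixed $\zeta>0$. Santha–Vazirani noise with $\delta^2k=o(\log n)$ and $k\le n^{1-\zeta}$ is hard with any polynomial number of batches. We also show that the sample exponent of the Arora–Ge algorithm is optimal for several families of structured noise. Each reduction comes with a lower bound for reductions that convert samples locally.

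## 1 Introduction

Many lower bounds in learning theory begin with noisy parities. A learner receives random vectors $a\in\mathbb F_2^n$ with labels $\langle a,s\rangle+e$ and must find the secret $s$. The presumed difficulty of this task implies hardness of *learning hidden Markov models* (Mossel and Roch, 2005), separates *reinforcement learning* from supervised learning (Golowich et al., 2024b), and supports *public-key encryption* (Alekhnovich, 2003). The standard assumption takes the noise bits $e$ to be independent.

Dependence can change the problem completely. Suppose that examples arrive in batches of three and that the three labels are never all wrong. Each batch then gives a cubic equation satisfied by $s$, and linearization finds $s$ in polynomial time from $O(n^3)$ batches (Arora and Ge, 2011). Exhaustive search needs only $O(n)$ batches. We would therefore like to know which forms of dependence preserve hardness, and for how many samples.

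Golowich et al. (2024a) studied $\delta$-Santha–Vazirani (SV) noise, in which each noise bit has conditional probability in $[1/2-\delta,1/2+\delta]$ given the earlier bits. For batches of size $k$ and $\delta<2^{-k-3}$, they gave a reduction from LPN of rate $1/2-2^{k+2}\delta$ that runs in time $\mathrm{poly}(n,2^k)$. Section 4 of their paper poses the following questions.

- **(Q1)** Can one prove that $\delta$-SV noise is as hard as independent noise of rate $1/2-\delta$?
- **(Q2)** Is there a general model of succinctly described noise for which large batches can be handled?
- **(Q3)** Suppose the learner supplies, for each example, a circuit that sets the noise probability within $[1/2-\delta,1/2+\delta]$ from the earlier noise bits. Is this as hard as independent noise of rate $1/2-\delta$?

This paper answers (Q2) affirmatively. It answers (Q1) and (Q3) affirmatively for linear tests and negatively for black-box proofs.

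### 1.1 Our Contributions

*Our first contribution is a polynomial-time reduction for arbitrary dependent noise.* It needs only a sampler for the noise and the condition that no parity of the noise is nearly constant (Theorem 2). It gives hardness with up to $n^{2-\zeta}/k^2$ batches under low-noise LPN. This covers every samplable SV source with constant $\delta<1/2$, for batches almost as long as the secret. The exponent 2 cannot be improved at this level of generality.

Two further reductions reach more samples. One allows any polynomial number of SV batches when $\delta^2k=o(\log n)$ (Theorem 4). The other applies to structured noise and shows, for instance, that the example above needs $n^{3-o(1)}$ batches (Corollary 8).

*Our second contribution determines what can be proved at the rate $1/2-\delta$.* Independent noise maximizes every even Fourier moment of the labels among all SV noise processes, including adaptive ones. Consequently, linear tests gain nothing in the exponent from SV dependence (Theorem 9).

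Nevertheless, a black-box proof of (Q1) or (Q3) would yield a polynomial-time algorithm for LPN (Corollary 11). For local conversions, the type of reduction used in prior work, we prove unconditionally that a loss exponential in $k$ is necessary (Theorem 12).

The negative results concern reductions, and they do not show that SV noise is easy. The positive results assume low-noise LPN, which is a stronger assumption than LPN at constant noise.

### 1.2 Background Literature and Related Work

**Learning Parities with Noise:** At noise rate $\eta\le 1/4$, LPN can be solved in time $e^{O(\eta n)}\mathrm{poly}(n)$ (Prange, 1962). At any constant rate it can be solved in time $2^{O(n/\log n)}$ (Blum et al., 2003). No polynomial-time algorithm is known even at rate $\log^2n/n$, and hardness at that rate has been used as an assumption (Brakerski et al., 2018). Gaussian elimination, information-set decoding and the algorithm of Blum et al. are commonly modeled as linear tests (Boyle et al., 2020; Couteau et al., 2021).

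**Dependent Noise:** Bartusek et al. (2019) proved hardness for one structured distribution with $k=2$ and a limited number of samples. Liu et al. (2024) related standard noise to regular noise, which has one error per block. Golowich et al. (2024a) used random affine transformations of samples, an idea that appears in Applebaum et al. (2009).

Li et al. (2025) improved the loss $2^k$ to $2^{k/2}$. They also reduced from rate $\eta<1/k$ to any distribution that gives every pattern probability $\Omega(k\eta2^{-k})$, and they extended the Arora–Ge algorithm. We quote their statements from memory and up to constants; none of our proofs uses them.

**Limits of Reductions:** Theorem 10 follows the method of constructing an inefficient attack that can be simulated efficiently. Haitner and Holenstein (2009) used this method for key-dependent encryption, and Wichs (2013) used it for weak sources. Newton and Richelson (2023) ruled out a class of sample-by-sample reductions for learning with rounding, in the same spirit as Theorem 12.

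## 2 Parity Models with Dependent Noise

Vectors and matrices are over $\mathbb F_2$, the Hamming weight of $z$ is $|z|$, and $\log$ is the natural logarithm. We write $\binom k{\le r}=\sum_{j\le r}\binom kj$. Numerical parameters are assumed efficiently computable, and we ignore exponentially small rounding errors.

A sample from $\mathrm{LPN}_{n,\eta}(s)$ is $(a,\langle a,s\rangle+e)$, where $a\in\mathbb F_2^n$ is uniform and $e\sim\mathrm{Ber}(\eta)$ is independent of $a$. Throughout, $0<\eta<1/2$.

For a distribution $P$ on $\mathbb F_2^k$, a *batch* from $\mathrm{LPN}_{n,P}(s)$ is $(A,As+z)$, where $A\in\mathbb F_2^{k\times n}$ is uniform and $z\sim P$ is independent of $A$. Different batches are independent. A problem is *hard* if every polynomial-time algorithm finds a uniformly random $s$ with probability $o(1)$.

**Assumption A (low-noise LPN).** For every fixed $\zeta\in(0,1)$, LPN at rate $n^{-1+\zeta}$ is hard with any polynomial number of samples.

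Hardness at one rate implies hardness at every larger rate, because noise can be added.

### 2.1 Examples of Dependent Noise

**Nondegenerate Noise:** We call $P$ *$\gamma$-nondegenerate* if $P(\langle v,z\rangle=1)\in[\gamma,1-\gamma]$ for every $v\ne0$. Some condition of this kind is necessary, since a constant parity supplies noiseless linear equations.

**SV Noise:** For $0<\delta<1/2$, we call $P$ a *$\delta$-SV source* if $P(z_i=1\mid z_{<i})\in[1/2-\delta,1/2+\delta]$ for every $i$ and every prefix (Santha and Vazirani, 1986). Such a source is $(1/2-\delta)$-nondegenerate. To see this, condition on the bits preceding the last nonzero coordinate of $v$.

**Adaptive SV Noise:** Here there is a single sequence of $N$ examples. Before step $i$, an adversary sees $s$ and all earlier examples and noise bits, and chooses $\Pr(z_i=1)\in[1/2-\delta,1/2+\delta]$. Then $z_i$ and a fresh uniform $a_i$ are drawn independently, and $y_i=\langle a_i,s\rangle+z_i$. This includes SV batches of every size and the oracle in (Q3).

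**Structured Noise:** Here $k$ and $P$ are fixed, and the support of $P$ is a proper subset of $\mathbb F_2^k$.

### 2.2 Conversions and Black-box Reductions

A *conversion from rate $\eta$ to $P$ with error $\varepsilon$* is a randomized map from $L$ samples of $\mathrm{LPN}_{n,\eta}(s)$ to one batch. For every $s$, the output must be within total variation distance $\varepsilon$ of $\mathrm{LPN}_{n,P}(s)$. Producing $m$ batches costs error at most $m\varepsilon$.

A conversion is *local* if $L\le n/2$. A local conversion may use unlimited time and may depend arbitrarily on $P$. The bound on $L$ prevents it from simply decoding $s$. The conversion of Golowich et al. (2024a) has $L=k$ and $\varepsilon=0$.

Now fix a polynomially bounded $k(n)$ and a $\delta(n)\ge1/\mathrm{poly}(n)$. A *black-box reduction* consists, for each polynomially bounded $m(n)$, of a polynomial-time algorithm with two oracles:

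1. The first returns the conditional probabilities of a sequence $(P_n)$ of $\delta(n)$-SV sources on $k(n)$ bits.
2. The second is a solver that finds a uniform secret from $m(n)$ batches of $\mathrm{LPN}_{n,P_n}$ with probability tending to one.

For every such pair of oracles, efficient or not, the algorithm must solve LPN with probability at least $2/3$ in all sufficiently large dimensions. It may query adaptively, change the secret and the dimension, and submit malformed instances.

## 3 Reductions from Low-noise LPN

All three of our conversions use the following standard observation.

**Lemma 1.** *Let $(A_0,y_0)$ collect $L$ samples of $\mathrm{LPN}_{n,\eta}(s)$ with noise vector $e$. Let $(M,c)\in\mathbb F_2^{k\times L}\times\mathbb F_2^k$ be independent of the samples, with $M$ of rank $k$. Then $(MA_0,My_0+c)$ is a batch with secret $s$ whose noise has the law of $c+Me$.*

Indeed, the labels equal $(MA_0)s+c+Me$, and $MA_0$ is uniform conditionally on $(M,c,e)$.

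### 3.1 Non-asymptotic Results for General Noise

Algorithm 1 arranges that a single input error replaces one draw from $P$ by another. The output noise therefore has the correct law unless two input errors occur.

> **Algorithm 1: Conversion by resampling**
>
> **Input:** $L$ samples $(A_0,y_0)$; a sampler for $P$
>
> **Output:** One batch
>
> 1. Draw $z^0,z^1,\dots,z^L$ independently from $P$.
> 2. Let $M$ be the matrix whose $i$th column is $z^0+z^i$.
> 3. Return $(MA_0,\;My_0+z^0)$.

**Theorem 2.** *Let $P$ be $\gamma$-nondegenerate and let $L=\lceil(k+2\log(1/\eta))/\gamma\rceil$. Then Algorithm 1 is a conversion from rate $\eta$ to $P$ with error at most $(L\eta)^2$.*

The proof is in Appendix A.1. The theorem does not require $P$ to have full support, computable probabilities or weak correlations. It gives the following answer to (Q2).

**Corollary 3.** *Suppose Assumption A holds, and fix $\gamma>0$ and $\zeta\in(0,1)$. Let $P_n$ be $\gamma$-nondegenerate distributions on $k(n)$ bits that can be sampled in time $\mathrm{poly}(n)$. Then $\mathrm{LPN}_{n,P_n}$ is hard with $n^{2-\zeta}/k^2$ batches.*

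For $k\le n^{1-2\zeta}$, these batches contain at least $n^{1+\zeta}$ examples. By comparison, $O(n)$ examples determine the secret for any SV source whose conditional probabilities all equal $1/2\pm\delta$, with $\delta$ fixed.

### 3.2 Results for Santha–Vazirani Noise

When the total dependence in a batch is moderate, the error can be made smaller than every inverse polynomial.

**Theorem 4.** *Let $P$ be a $\delta$-SV source and let $\eta\le1/(4k)$. Put*
$$\sigma^2=k\,\operatorname{artanh}^2(2\delta),\qquad \ell=\log\frac1{2k\eta},$$
*and assume $\sigma^2\le\ell$. Then there is a conversion from rate $\eta$ to $P$ with $L=k$ and error at most $\exp(-\ell^2/(8\sigma^2))$. It runs in expected time $\mathrm{poly}(n,k)$, given an oracle for the conditional probabilities of $P$.*

**Corollary 5.** *Let $P_n$ be $\delta$-SV sources on $k\le n$ bits with conditional probabilities computable in time $\mathrm{poly}(n)$, where $\delta$ is bounded away from $1/2$. Then $\mathrm{LPN}_{n,P_n}$ is hard with any polynomial number of batches in either of the following cases.*

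1. *$\delta^2k=o(1/\log n)$, and LPN is hard at rate $1/(4k)$.*
2. *$\delta^2k=o(\log n)$, and LPN is hard at rate $n^{-\zeta}/k$ for some fixed $\zeta>0$.*

*If $k\le n^{1-\Omega(1)}$, Assumption A implies both hardness hypotheses.*

The proofs are in Appendices A.2 and B.1.

**Comparison with Prior Results on SV Noise:** The table lists the guarantees that hold for every $\delta$-SV source. Its third row applies the pointwise condition of Li et al. (2025) to the bound $P(z)\ge(1/2-\delta)^k$. The range in that row comes from requiring a rate above $1/n$.

| Result | Range | Starting rate $\eta$ | Batches |
|---|---|---|---|
| Golowich et al. (2024a) | $\delta<2^{-k-3}$ | $1/2-2^{k+2}\delta$ | unlimited |
| Li et al. (2025) | $\delta\lesssim2^{-k/2}$ | $1/2-O(2^{k/2}\delta)$ | unlimited |
| Li et al. (2025) | $\delta k\lesssim\log n$ | about $(1-2\delta)^k/k$ | unlimited |
| Corollary 5 | $\delta^2k=o(\log n)$ | $n^{-\zeta}/k$ | any polynomial |
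| Corollary 3 | any constant $\delta<1/2$ | $n^{-1+\zeta/3}$ | $n^{2-\zeta}/k^2$ |

### 3.3 Results for Structured Noise

Let $S\ne\mathbb F_2^k$ be the support of $P$, and let $P_{\min}=\min_{z\in S}P(z)$. We use two parameters of $S$.

- The *degree* $d(S)$ is the least degree of a nonzero function $\mathbb F_2^k\to\mathbb F_2$ that vanishes on $S$.
- The *radius* $r(S)$ is the largest $r$ such that every $c\in S$ admits an invertible matrix $M_c$ with $c+M_ce\in S$ whenever $|e|\le r$.

**Theorem 6.** *Let $r=r(S)$ and $\eta\le P_{\min}/(4k)$. There is a conversion from rate $\eta$ to $P$ with $L=k$ and error at most $\binom k{r+1}\eta^{r+1}$. For fixed $P$ it runs in polynomial time.*

The proof is in Appendix A.3. The upper bound is the linearization algorithm of Arora and Ge (2011). Appendix B.2 proves the version we need.

**Proposition 7.** *Fix $P$, and let $d=d(S)$ and $D=\binom n{\le d}$. A polynomial-time algorithm finds $s$ from $2^{d+2}D$ batches with probability at least $1-e^{-D}$.*

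Define the *sample exponent* $\alpha(P)$ as the infimum of those $\alpha$ for which a polynomial-time algorithm finds $s$ from $n^\alpha$ batches with probability tending to one.

**Corollary 8.** *Under Assumption A, we have $r(S)+1\le\alpha(P)\le d(S)$. In particular:*

1. *If $S$ lies in an affine hyperplane, then $\alpha(P)=1$. Otherwise $\alpha(P)\ge2$, with equality when $d(S)=2$.*
2. *If the complement of $S$ is an affine subspace of codimension $d$, then $\alpha(P)=d$.*
3. *If $S=\{z:|z|\le w\}$ with $w<k$, then $r+1\le\alpha(P)\le w+1$ for every integer $r\geq 0$ with $2^r\binom k{\le r}^2\le2^w$.*

Part 1 shows that the exponent in Corollary 3 is optimal. Part 2 gives $\alpha(P)=k$ when the only excluded pattern is that all $k$ labels are wrong. Part 3 gives $\alpha(P)=\Theta(k)$ when the allowed patterns are those with at most a fixed fraction of errors. In every case $O(n)$ batches suffice statistically, because a nonuniform $P$ has a biased parity.

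## 4 Hardness at the Matching Noise Rate

### 4.1 Results for Linear Tests

Consider $N$ examples $(A,y)$ with a uniform secret. A linear test inspects $A$ with unlimited computation, chooses $v\ne0$, and evaluates $\langle v,y\rangle$. Its advantage is measured by
$$b_A(v)=\mathbb E\big[(-1)^{\langle v,y\rangle}\mid A\big],\qquad \operatorname{bias}(A)=\max_{v\ne0}|b_A(v)|.$$

For independent noise, one bounds the bias by showing that every linear dependency among the examples has large weight. That argument fails for SV noise, where a parity of any weight can have bias $2\delta$. We use moments instead.

**Theorem 9.** *For adaptive $\delta$-SV noise and every even $p\ge2$,*
$$\mathbb E\sum_{v\ne0}b_A(v)^p\le2^{-n}\Big[\big(1+(2\delta)^p\big)^N-1\Big].$$
*Equality holds for independent noise of rate $1/2-\delta$.*

*Moreover, let $\delta$ be fixed, $N/n\to\infty$ and $\log N=o(n)$. Then with probability $1-o(1)$,*
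$$\operatorname{bias}(A)\le(2\delta)^{(1-o(1))\,n/\log_2(N/n)},$$
*and independent noise of rate $1/2-\delta$ attains this exponent.*

The proof is in Appendix A.4. Thus (Q1) and (Q3) hold for linear tests, with no loss depending on the batch size.

### 4.2 Results for Black-box Reductions

We next construct a source and a successful solver that a reduction could simulate by itself.

**Theorem 10.** *Let $m=\lceil36n/\delta^4\rceil$, let $k\ge1+6\log_2m$, and put $g=\lceil4n/(k-1)\rceil$. There is a random pair $(P,\mathcal B)$, consisting of a $\delta$-SV source on $k$ bits and a solver, with the following properties.*

1. *For every $s$, the solver finds $s$ from $m$ batches except with probability $m^{-4}+3\cdot2^{-n}$, taken over the pair and the batches.*
2. *Consider any algorithm making at most $T$ queries to $\mathcal B$ and to the conditional probabilities of $P$. Its queries can be answered without the oracles in time $(m^2T)^g\,\mathrm{poly}(m,k,T)$. This changes the law of its view by at most $T2^{-n}$ in total variation.*

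The proof is in Appendix A.5. Only the last bit of each batch is biased in this construction.

**Corollary 11.** *Suppose there is a black-box reduction from LPN at some rate $\eta$ to $\delta$-SV noise with batch size $k(n)$.*

1. *If $k(n)=\Omega(n)$, then LPN at rate $\eta$ can be solved with probability at least $1/2$ in polynomial time.*
2. *If $k(n)=\omega(\log n)$ and the reduction queries only the dimension $n$ of its input, then the same holds in time $\exp(O((1+n/k)\log n))$.*

Part 1 rules out a black-box proof of (Q1) for general batch sizes, unless LPN is easy. It also applies to (Q3), because a learner in that model can request independent batches of size $k=n$. In that setting, black-box means that the reduction only evaluates the submitted circuits and works whichever functions they compute.

Part 2 identifies the appropriate starting rate for dimension-preserving reductions with $k\le n$. Corollary 5 starts from rate $1/(4k)$ for small inverse-polynomial $\delta$. Starting from rate $n^\zeta/k$ for the same $\delta$ would improve the exponent of the best known LPN algorithms by a factor $n^{\zeta-o(1)}$.

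### 4.3 Results for Local Conversions

For local conversions we obtain unconditional bounds. They also apply to small batches and to conversions that read the whole probability table of $P$.

**Theorem 12.** *Let $3\le k\le n/2$. For a local conversion from rate $\eta$ with error $\varepsilon$, write $\varepsilon'=2\varepsilon+2^{1-n/2}$.*

1. *For every $\eta$ and $\delta$, there is a $\delta$-SV source for which every local conversion has*
$$\varepsilon'\ge\delta-k\sqrt{\big(\eta^2+(1-\eta)^2\big)^k-2^{-k}}.$$
2. *If $k$ is even, $\delta^2k\ge36$ and $\eta\le1/k$, there is a $\delta$-SV source for which every local conversion has*
$$\varepsilon'\ge\frac{(\delta k\eta)^2}{400}-e^{-\delta^2k/4}.$$
3. *In the setting of Theorem 6, every local conversion has $\varepsilon'\ge P_{\min}\eta^{r+1}/4$.*

The proof is in Appendix A.6. To interpret part 1, write $\eta=1/2-\beta$, so that the quantity under the root is $2^{-k}((1+4\beta^2)^k-1)$.

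If $\beta=\delta\le1/4$ and $k\ge30$, the subtracted term is at most $2\delta k^{3/2}(5/8)^{k/2}\le\delta/2$. Hence (Q1) fails for local conversions already at constant batch size.

If $4\beta^2k\le1$, the quantity under the root is at most $8\beta^2k2^{-k}$. A conversion that is exact for all large $n$ then requires $\beta\ge2^{k/2}\delta/(3k^{3/2})$. In this range the loss $2^{k/2}$ is optimal up to a polynomial factor.

Part 2 matches the error $O((k\eta)^2)$ of Theorem 2 when $\delta$ is constant and $k$ is at least a large multiple of $\log(1/\eta)$. It also shows that, for $\eta\ge1/n$, the negligible error behind Corollary 5 is impossible once $\delta^2k\ge20\log n$. Part 3 matches the exponent in Theorem 6.

## 5 Conclusion

Under low-noise LPN, every samplable nondegenerate noise distribution is hard with $n^{2-\zeta}/k^2$ batches, and the exponent 2 is optimal. SV noise resists linear tests as well as independent noise of the matching rate does. That comparison cannot be extended to all efficient algorithms by a local conversion, or by a black-box reduction unless LPN is easy.

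Two questions remain open. We have not excluded a proof of (Q1) or (Q3) outside these two classes of reductions. We have also not determined $\alpha(P)$ when $r(S)+1<d(S)$. By Theorem 12, a better lower bound there cannot come from a local conversion with smaller error.

## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 2

If $M$ has rank less than $k$, then some $v\ne0$ satisfies $\langle v,z^i\rangle=\langle v,z^0\rangle$ for all $i$. By nondegeneracy and a union bound, this has probability at most $2^k(1-\gamma)^L\le\eta^2$.

We couple the output to an exact batch. Let $e$ be the input noise. Set $z^*=z^i$ if $e$ is the $i$th unit vector, and $z^*=z^0$ otherwise. Since $e$ is independent of the draws, $z^*\sim P$.

Set $A^*=MA_0$ if $M$ has rank $k$, and let $A^*$ be a fresh uniform matrix otherwise. Conditionally on $(z^0,\dots,z^L,e)$, the matrix $A^*$ is uniform. Therefore $(A^*,A^*s+z^*)$ has law $\mathrm{LPN}_{n,P}(s)$.

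When $|e|\le1$, we have $z^0+Me=z^*$. The output thus equals the exact batch except with probability
$$\eta^2+\binom L2\eta^2\le(L\eta)^2.\qquad\blacksquare$$

### A.2 Proof of Theorem 4

Let $U$ be the uniform law on $\mathbb F_2^k$, and let $\omega(z)=2^kP(z)$. Draw a uniformly random invertible $k\times k$ matrix $M$. For $e\sim\mathrm{Ber}(\eta)^k$, the vector $Me$ is zero with probability $(1-\eta)^k$ and is otherwise uniform on the nonzero vectors. Its law is therefore a mixture of the point mass at zero and $U$, in which $U$ has weight
$$\kappa=\frac{1-(1-\eta)^k}{1-2^{-k}}\le2k\eta=e^{-\ell}\le\frac12.$$

Independently, draw proposals $z\sim P$, accept each with probability $(1-\kappa/\omega(z))_+$, and let $c$ be the first one accepted. The acceptance probability is $Z=\sum_z(P(z)-\kappa U(z))_+\ge1-\kappa$, so the expected number of proposals is at most two. Each proposal needs $k$ oracle calls.

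By Lemma 1, we obtain a batch with noise law
$$P'=\frac{1-\kappa}{Z}(P-\kappa U)_++\kappa U\le\max(P,\kappa U).$$
The error is consequently
$$\sum_z(P'(z)-P(z))_+\le U(\omega<\kappa)\le U(\omega<e^{-\ell}).$$

Let $\tau=\operatorname{artanh}(2\delta)$. We can write $\omega(z)=\prod_i(1+(-1)^{z_i}\tanh t_i)$, where $t_i$ depends only on $z_{<i}$ and $|t_i|\le\tau$. Note that $1\pm\tanh t=e^{\pm t}/\cosh t$. Under $U$, the $(-\lambda)$th power of the $i$th factor therefore has conditional expectation
$$\cosh^\lambda(t_i)\cosh(\lambda t_i)\le e^{(\lambda+\lambda^2)\tau^2/2}\qquad(\lambda>0).$$
Markov's inequality and $\sigma^2\le\ell$ give
$$U(\omega<e^{-\ell})\le e^{-\lambda\ell+(\lambda+\lambda^2)\sigma^2/2}\le e^{-\lambda\ell/2+\lambda^2\sigma^2/2}.$$
Taking $\lambda=\ell/(2\sigma^2)$ completes the proof. $\blacksquare$

### A.3 Proof of Theorem 6

For $c\in S$, let $K(c,\cdot)$ be the law of $c+M_ce$, where $e\sim\mathrm{Ber}(\eta)^k$ is conditioned on $|e|\le r$. Then $K$ is a stochastic matrix on $S$ with $K(c,c)\ge1-k\eta$. Hence $\|x(I-K)\|_1\le2k\eta\|x\|_1$ for every real row vector $x$.

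Since $2k\eta\le1/2$, the series
$$q=\sum_{j\ge0}P(I-K)^j$$
converges. It satisfies $qK=P$ and $\|q-P\|_1\le4k\eta\le P_{\min}$, so $q$ is nonnegative. Its entries sum to one because $(I-K)\mathbf 1=0$.

Draw $c\sim q$ and apply Lemma 1 with $(M_c,c)$. Conditionally on $|e|\le r$, the noise has law $qK=P$. The complementary event has probability at most $\binom k{r+1}\eta^{r+1}$. $\blacksquare$

### A.4 Proof of Theorem 9

Write $\theta=2\delta$. Run $p$ copies of the experiment with the same matrix $A$, but with independent secrets and independent randomness for the adversary and the noise. Given $A$, the label vectors $y^1,\dots,y^p$ are independent and identically distributed. Character orthogonality gives
$$\sum_v b_A(v)^p=2^N\Pr(y^1+\dots+y^p=0\mid A).\tag{1}$$

Let $t$ be the sum of the $p$ secrets, and let $Z_i$ be the sum of the $p$ noise bits at step $i$. Condition on the secrets, on the past of all copies, and on the probabilities chosen at step $i$. The $p$ new noise bits are then independent, so $\Pr(Z_i=0)\le(1+\theta^p)/2$. This is the XOR bound of Santha and Vazirani (1986).

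The $i$th coordinate of $y^1+\dots+y^p$ is $\langle a_i,t\rangle+Z_i$. If $t\ne0$, it is conditionally uniform, because $a_i$ is fresh. If $t=0$, it equals $Z_i$. Since $\Pr(t=0)=2^{-n}$, averaging (1) yields
$$\mathbb E\sum_vb_A(v)^p\le(1-2^{-n})+2^{-n}(1+\theta^p)^N.$$
Subtracting the term $v=0$ proves the moment bound. For independent noise of rate $1/2-\delta$, every step is an equality.

For the second claim, let $\Lambda=N/n$, and let $p$ be the least even integer with $\theta^p\le1/(\Lambda\log\Lambda)$. Then
$$p=(1+o(1))\frac{\log_2\Lambda}{\log_2(1/\theta)},\qquad \mathbb E\operatorname{bias}(A)^p\le2^{-n}e^{n/\log\Lambda}.$$
By Markov's inequality, $\operatorname{bias}(A)^p\le2^{-n}e^{2n/\log\Lambda}$ except with probability $e^{-n/\log\Lambda}=o(1)$. Taking $p$th roots gives the upper bound.

Finally, let $w=\lceil n/\log_2\Lambda\rceil+1$, which is at most $n$ for large $n$. There are at least $\Lambda^w\ge2^n\Lambda$ vectors $v$ of weight $w$. The events $v^\top A=0$ are pairwise independent and have probability $2^{-n}$. By Chebyshev's inequality, one of them occurs with probability at least $1-1/\Lambda$. For independent noise, that vector has $b_A(v)=\theta^w$. $\blacksquare$

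### A.5 Proof of Theorem 10

**Construction.** Set
$$h=k-1,\qquad\rho=\delta/2,\qquad\bar\rho=\rho(1+\delta),\qquad\Delta=\delta^2/6.$$
These choices give
$$\frac{\rho}{1-\rho}\le\bar\rho,\qquad \rho(1+2\delta)=\bar\rho+3\Delta,\qquad e^{-2\Delta^2m}\le4^{-n},\qquad g\le\Delta m.\tag{2}$$

Let $F:\mathbb F_2^h\to\{0,1,\bot\}$ have independent values with probabilities $\rho$, $\rho$ and $1-2\rho$. The source draws $z=(x,b)$ with $x$ uniform. If $F(x)=\bot$, the bit $b$ is uniform. Otherwise $b=F(x)$ with probability $1/2+\delta$. This source is $\delta$-SV, and one query to $F$ answers any query for a conditional probability. Call $(x,b)$ *marked* if $F(x)=b$.

Given batches $(A_j,y_j)_{j\le m}$ and $t\in\mathbb F_2^n$, write $y_j+A_jt=(x_j(t),b_j(t))$. Let $A_j'$ consist of the first $h$ rows of $A_j$. Say that $t$ *passes* if the points $x_j(t)$ are distinct and at least $(\bar\rho+2\Delta)m$ of the pairs $(x_j(t),b_j(t))$ are marked.

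The solver first checks that every $g$ of the matrices $A_j'$, stacked together, have rank $n$. If so, it returns the lexicographically first vector that passes. It reports failure if the check fails or if no vector passes.

**Correctness.** On a genuine instance, the rank check fails with probability at most
$$m^g2^{n-gh}\le2^{n-5gh/6}\le2^{-n}.$$

For the true secret, the points $x_j(s)$ collide with probability at most $m^22^{-h}\le m^{-4}$. Given distinct points, and averaging over $F$, the marks are independent with probability $\rho(1+2\delta)$. By Hoeffding's inequality and (2), there are too few marks with probability at most $4^{-n}$.

For $t\ne s$, the vectors $y_j+A_jt$ are independent, uniform and independent of $F$. Given distinct points, their marks are independent with probability $\rho$. Thus $t$ passes with probability at most $4^{-n}$. A union bound over $t$ proves part 1.

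**The simulator.** The simulator samples values of $F$ when it first needs them. It maintains a set $Q$ containing

- every point at which the algorithm has queried $F$, and
- all points $x_j(t)$ for every solver query that returned a vector $t$.

Thus $|Q|\le mT$.

On a solver query, it performs the rank check by enumeration and reports failure if the check fails. Otherwise it enumerates each set $J$ of $g$ indices and each $(q_j)_{j\in J}\in Q^J$, and solves the equations $x_j(t)=q_j$ for $j\in J$. Each system has at most one solution. It tests these candidates by evaluating $F$, and returns the first passing candidate in lexicographic order, or failure if there is none. Points examined only for other candidates are not added to $Q$. The running time is as claimed.

Couple the real and simulated executions with the same $F$. They agree until a solver query has a passing vector $t$ for which fewer than $g$ of the points $x_j(t)$ lie in $Q$. We bound the probability of this event in the real execution.

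**The simulation error.** Fix the index of a solver query. Condition on the algorithm's input and coins, the preceding transcript, and the values of $F$ on the current set $Q$. Let $\mathcal E$ be the set of functions consistent with this information. The query is now fixed.

We claim that $\mathcal E$ is closed under changing a value outside $Q$ to $\bot$. Such a change preserves all earlier answers from $F$. Every vector returned earlier still passes, because its points are in $Q$. Every vector that did not pass still does not pass, because the change creates no marks. By induction over the queries, the transcript is unchanged.

Now take $x\notin Q$ and $b\in\mathbb F_2$, and condition further on all values of $F$ other than $F(x)$. If $\mathcal E$ allows the value $b$, then it also allows $\bot$. Hence
$$\Pr\big(F(x)=b\mid\mathcal E,\ F(x')\text{ for all }x'\ne x\big)\le\frac{\rho}{\rho+(1-2\rho)}\le\bar\rho.\tag{3}$$

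Fix a vector $t$ whose points are distinct, with fewer than $g$ of them in $Q$. By (3), its number of marks outside $Q$ is stochastically dominated by $\mathrm{Bin}(m,\bar\rho)$. Since $g\le\Delta m$, it can pass only if this number is at least $(\bar\rho+\Delta)m$. That has probability at most $4^{-n}$. A union bound over $2^n$ vectors and $T$ queries proves part 2. $\blacksquare$

### A.6 Proof of Theorem 12

Let $\nu_{M,c}$ be the law of $c+Me$, where $M$ is an invertible $k\times k$ matrix and $e\sim\mathrm{Ber}(\eta)^k$. Lemma 13 in Appendix B.5 shows that $P$ is within $\varepsilon'$ of a mixture $\nu$ of such laws.

**Part 1.** Put $V=(\eta^2+(1-\eta)^2)^k-2^{-k}$. Every $\nu_{M,c}$ has squared Euclidean distance $V$ from the uniform law. For a uniformly random $f:\mathbb F_2^{k-1}\to\mathbb F_2$, define $\phi(x,b)=(-1)^{b+f(x)}$. Then
$$\mathbb E_{\nu_{M,c}}\phi=\sum_x(-1)^{f(x)}\big(\nu_{M,c}(x,0)-\nu_{M,c}(x,1)\big).$$
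The squared coefficients sum to at most $2V$. By Hoeffding's inequality, the sum exceeds $2k\sqrt V$ with probability at most $e^{-k^2}$. There are at most $2^{k^2+k}<e^{k^2}$ pairs $(M,c)$, so some $f$ satisfies the bound for all of them.

Let $P$ draw $x$ uniformly and set $b=f(x)$ with probability $1/2+\delta$. Then $\mathbb E_P\phi=2\delta$, whereas $\mathbb E_\nu\phi\le2k\sqrt V$. Since $|\phi|=1$, we get $\varepsilon'\ge\delta-k\sqrt V$.

**Part 2.** Write $k=2h$. For $F:\mathbb F_2^h\to\mathbb F_2^h$, let $P$ be the law of $(x,F(x)+\xi)$, where $x$ is uniform and $\xi\sim\mathrm{Ber}(1/2-\delta)^h$ is independent of $x$. This is a $\delta$-SV source. Define
$$H=\{(x,u):|u+F(x)|\le(1-\delta)h/2\}.$$
Hoeffding's inequality gives $P(H^c)\le e^{-\delta^2h/2}$.

Now choose $F$ uniformly. A fixed point lies in $H$ with probability at most $e^{-\delta^2h/2}$, and these events are independent for points with distinct first halves. Put $q=\lceil8/\delta^2\rceil$, so that $32\le q\le9/\delta^2$ and $h\ge2q$.

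Consider vectors $c,v_1,\dots,v_q$ for which the first halves of the $v_i$ are linearly independent. The points $c+v_i+v_j$ with $i<j$ have distinct first halves. The probability that all these points lie in $H$, for some choice of the vectors, is at most
$$2^{2h(q+1)}e^{-\delta^2hq(q-1)/4}\le2^{2h(q+1)}e^{-2h(q-1)}<1.$$
Fix an $F$ for which no such choice exists.

Given $(M,c)$, select $h$ columns $v_i$ of $M$ with linearly independent first halves. Join $i$ and $j$ by an edge when $c+v_i+v_j\notin H$. This graph has no independent set of size $q$. By Turán's bound, a graph on $h$ vertices with average degree $\bar d$ has an independent set of size at least $h/(\bar d+1)$. Our graph therefore has at least $\frac h2(\frac hq-1)\ge h^2/(4q)$ edges.

Each edge corresponds to a distinct error vector of weight two. Using $\eta\le1/k$, we obtain
$$\nu_{M,c}(H^c)\ge\frac{h^2}{4q}\eta^2(1-\eta)^{k-2}\ge\frac{(\delta k\eta)^2}{144\exp(1)}\ge\frac{(\delta k\eta)^2}{400}.$$
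The same bound holds for $\nu$, and $\varepsilon'\ge\nu(H^c)-P(H^c)$.

**Part 3.** By maximality of $r$, there is $c\in S$ such that every invertible $M$ has $c+Me\notin S$ for some $|e|\le r+1$. Thus
$$\nu_{M,c}(S^c)\ge\eta^{r+1}(1-\eta)^k\ge\tfrac34\eta^{r+1}.$$

Let $\pi$ be the total weight in $\nu$ of components with shift $c$. Every other component gives $c$ probability at most $k\eta$, so $\pi\ge P_{\min}-\varepsilon'-k\eta$. If $\varepsilon'\ge P_{\min}/4$, the claim holds. Otherwise $\pi\ge P_{\min}/2$, and $\varepsilon'\ge\nu(S^c)\ge\frac38P_{\min}\eta^{r+1}$. $\blacksquare$

## Appendix B. Proofs of Other Results

### B.1 Proof of Corollaries 3 and 5

For Corollary 3, take $\eta=n^{-1+\zeta/3}$ in Theorem 2. Then $L=O(k\log n)$, and the total error over $n^{2-\zeta}/k^2$ batches is $O(n^{-\zeta/3}\log^2n)=o(1)$.

For Corollary 5, note that $\sigma^2=O(\delta^2k)$. In case 1 we have $\ell=\log2$, and in case 2 we have $\ell=\zeta\log n-\log2$. In both cases, $\sigma^2\le\ell$ for large $n$ and $\ell^2/\sigma^2=\omega(\log n)$. The error per batch in Theorem 4 is therefore $n^{-\omega(1)}$. Truncating the conversion at a sufficiently large polynomial running time adds $o(1)$ to the total error.

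In each corollary, a batch solver thus yields an LPN solver whose success probability differs by $o(1)$. $\blacksquare$

### B.2 Proof of Proposition 7

Let $G$ have degree $d$ and vanish on $S$, and choose $z'$ with $G(z')=1$. Each batch gives a function $x\mapsto G(y+Ax)$ of degree at most $d$ that vanishes at $s$. Let $W$ be the span of the functions collected so far. It lies in a space of dimension $D$.

Suppose $x_i+s_i\notin W$ for some $i$. Choose a linear functional $\lambda$ that vanishes on $W$ and has $\lambda(x_i+s_i)=1$. Given the noise $z$ of the next batch, the map
$$A\longmapsto\lambda\big(G(z+A(x+s))\big)$$
is a polynomial of degree at most $d$ in the entries of $A$.

This polynomial is a nonzero function. Indeed, if the $i$th column of $A$ is $z+z'$ and its other columns vanish, then $G(z+A(x+s))=x_i+s_i$. A nonzero Boolean function of degree at most $d$ equals one on at least a $2^{-d}$ fraction of its inputs. Hence the next batch enlarges $W$ with probability at least $2^{-d}$.

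By a Chernoff bound, a $\mathrm{Bin}(2^{d+2}D,2^{-d})$ variable is less than $D$ with probability at most $e^{-D}$. Except with this probability, the final space $W$ contains $x_i+s_i$ for every $i$. It cannot contain $x_i+s_i+1$, which does not vanish at $s$. Gaussian elimination therefore recovers $s$. $\blacksquare$

### B.3 Proof of Corollary 8

The upper bound is Proposition 7. For $\alpha<r(S)+1$, choose $\zeta$ with $(1-\zeta)(r(S)+1)>\alpha$. At rate $n^{-1+\zeta}$, Theorem 6 produces $n^\alpha$ batches with total error $o(1)$. This proves the lower bound.

**Part 1.** We have $d(S)=1$ exactly when $S$ lies in an affine hyperplane. Otherwise, for every $c\in S$, the set $c+S$ contains a basis. Taking this basis as the columns of $M_c$ shows that $r(S)\ge1$.

**Part 2.** Write $S^c=\{z:\Pi z=t\}$, with $\Pi$ a linear map onto $\mathbb F_2^d$. The indicator of $S^c$ has degree $d$, so $d(S)\le d$.

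For $c\in S$, choose a basis of $\mathbb F_2^d$ whose sum is the nonzero vector $\Pi c+t$. Form $M_c$ from lifts of this basis, followed by a basis of $\ker\Pi$. Then $c+M_ce\notin S$ only if $e_1=\dots=e_d=1$. Hence $r(S)\ge d-1$.

**Part 3.** The monomial $z_1\cdots z_{w+1}$ vanishes on $S$, so $d(S)\le w+1$. For the radius, take $M_c=I$ when $|c|\le w-r$.

Otherwise let $C$ be the support of $c$. For each $j\notin C$, choose a uniform vector $h_j$ supported on $C$, independently. The probability that some nonempty sum of at most $r$ of these vectors has weight below $r$ is at most $\binom k{\le r}^22^{-|C|}<1$. Fix a choice with no such sum.

Obtain $M_c$ from the identity by adding $h_j$ to column $j$ for each $j\notin C$. This matrix is invertible. Suppose $e$ has $a$ ones inside $C$ and $b$ ones outside, with $a+b\le r$. Then $M_ce$ has $b$ ones outside $C$. If $b>0$, it has at least $r-a\ge b$ ones inside $C$. In all cases $|c+M_ce|\le|c|\le w$. $\blacksquare$

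### B.4 Proof of Corollary 11

Choose independent pairs $(P_n,\mathcal B_n)$ from Theorem 10 for all sufficiently large $n$. Use uniform noise and a trivial solver in the finitely many other dimensions. The expected failure probabilities are summable, so almost surely the solvers succeed with probability tending to one.

The reduction must work for almost every realization of these oracles. By Fatou's lemma, its success probability averaged over the oracles has lower limit at least $2/3$.

Let $T$ be a polynomial bound on its running time, with $T\to\infty$. For part 1, answer queries in dimensions $n\le3\log_2T$ exactly, using exhaustive search and sampling values of $F$ as needed. In larger dimensions use the simulator, which takes polynomial time because $g=O(1)$. Replacing the oracles one dimension at a time changes the success probability by at most
$$\sum_{n>3\log_2T}T2^{-n}\le2T^{-2}=o(1).$$

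For part 2, only one dimension is simulated. The error is $T2^{-n}=o(1)$, and the time is $(m^2T)^g\,\mathrm{poly}(n)=\exp(O((1+n/k)\log n))$. $\blacksquare$

### B.5 The Noise Produced by a Local Conversion

**Lemma 13.** *Let $k\le n/2$. If there is a local conversion from rate $\eta$ to $P$ with error $\varepsilon$, then $P$ is within total variation distance $2\varepsilon+2^{1-n/2}$ of a mixture of the laws $\nu_{M,c}$.*

*Proof.* Draw $s$ uniformly. Let $(A_0,y_0)$ be the input, with noise $e$, and let $(A,y)$ be the output. The law of $z=y+As$ is within $\varepsilon$ of $P$.

Let $E$ be the event that both $A_0$ and $A$ have full row rank. Then
$$\Pr(E^c)\le2^{L-n}+2^{k-n}+\varepsilon\le2^{1-n/2}+\varepsilon.$$
It suffices to show that, given any input and output in $E$, the law of $z$ is a mixture of the required form.

Extend $A_0$ by further rows to an invertible matrix $\bar A_0$, and set $\xi=\bar A_0s+(y_0,0)$. Since $\bar A_0s$ is uniform, $\xi$ is independent of $y_0$ given $A_0$. Its first $L$ coordinates equal $e$, and its other coordinates are independent uniform bits. Conditioning on the output does not change this law, because the output depends on the secret only through the input.

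Under this conditioning, $z=c'+A\bar A_0^{-1}\xi$ for a fixed vector $c'$, and $A\bar A_0^{-1}$ has rank $k$. Represent each uniform coordinate of $\xi$ as a $\mathrm{Ber}(\eta)$ bit plus an independent uniform shift. Select $k$ linearly independent columns of $A\bar A_0^{-1}$. After conditioning on the shifts and on the coordinates outside these columns, the law of $z$ is some $\nu_{M,c}$. $\blacksquare$
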